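# The Cost of Asynchronism in Newton Methods for Network Flows: Exchanging Prices or Tensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider Newton's method for the dual of a strictly convex single commodity flow problem. Each processor computes its block of the exact Newton step from possibly outdated data. We ask how much of the domain of convergence survives, and show that this depends on what the processors exchange. If they exchange node prices, the ball of convergence in the energy norm can shrink like $n^{-3/2}$ on a ring of $n$ nodes, with two processors and no delays. If they exchange arc tensions, a local Lipschitz condition gives a ball whose radius is independent of the graph, the number of processors and the delays. We also consider costs whose curvature varies by a factor of at most $1+\theta$ on each arc. In the worst case, global convergence holds up to $\theta$ of order $1/n$ with prices and of order $1/\ln n$ with tensions. With tensions and $m$ processors, it holds on every network when $\theta<2/(1+\sqrt m)$. This constant is exact when $m$ is a power of four, and asymptotically exact for all $m$.**

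***Keywords*—Network flow problems, Newton method, asynchronous iterations, domain of convergence, electrical flows.**

## I. Introduction

Equilibria of water, gas and communication networks are often computed through the dual of a convex flow problem, whose unknowns are node prices [1]. Asynchronous relaxation and gradient methods for this dual were analyzed in [2] and [3]. El Baz and Elkihel [4] proposed an asynchronous Newton method in which each processor computes its own prices from the prices that it has received. They proved convergence in some ball around the solution [4, Theorem 4] and used a gradient method to reach that ball. Its radius was not estimated.

For the synchronous Newton method, the radius does not depend on the dimension [5]. For asynchronous iterations, the general theory asks for a contraction in a maximum norm [6], [7], [8]. It gives local results for nonlinear multisplitting and domain decomposition methods [9], [10]. The speed of asynchronous Newton iterations is studied in [11]. Global results for a network Newton method are obtained in [12] under random activation, and for momentum methods in [13] under diagonal dominance. We know of no earlier sharp estimate of the domain that Newton's method loses through asynchronism on a network.

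In this paper we determine that loss, and show that it is largely avoided if the processors exchange tensions, i.e., price differences along arcs. The synchronous iterates and the linear system to be solved are the same for both choices. The difference lies in the effect of outdated data. Two prices of different ages can produce a tension error much larger than any error present at either time. Mixing old and new tensions cannot do this.

We use two measures of the domain of convergence.

- The *radius* is measured in the energy norm, for costs whose curvature has local Lipschitz constant $L$ (assumption (b) below).
- The *tolerance* is the supremum of the $\theta$ for which convergence is global whenever each arc curvature varies by a factor of at most $1+\theta$ (assumption (a) below).

In the following table, $\rho$ and $\lambda$ are spectral radii of two matrices of electrical currents.

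| | Synchronous | Prices exchanged | Tensions exchanged |
|---|---|---|---|
| Guaranteed radius | $2/(3L)$ [5] | $\Theta(n^{-3/2}/L)$, for unit curvatures at the solution | at least $2/(5L)$ |
| Tolerance of a given network | $1$ | $\Theta(1/\rho)$, for bounded degree | between $2/(3\lambda-1)$ and $1/\lambda$ |
| Worst tolerance with $n$ nodes | $1$ | $\Theta(1/n)$ | $\Theta(1/\ln n)$ |
| Worst tolerance with $m\ge2$ processors | $1$ | $0$ | $2/(1+\sqrt m)$ if $m$ is a power of $4$; asymptotic to $2/\sqrt m$ in general |

The lower bound of order $1/\ln n$ uses the localization theorem for electrical flows [14], [15]. All results concern the exact Newton step with no diagonal modification, which is the case $\Delta=0$ of [4].

Section II contains background material. Section III defines the two algorithms and proves convergence. Section IV constructs costs and networks showing that the bounds are sharp. Conclusions are given in Section V.

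## II. Background material

Let $(\mathcal N,\mathcal A)$ be a connected directed graph with $n\ge2$ nodes and maximum degree $\delta$. It has no loops and at most one arc between two nodes. The price of the destination $d$ is fixed at zero. The incidence matrix $B$ maps a price vector $p\in R^{n-1}$ to its tensions, $(Bp)_{(i,j)}=p_i-p_j$.

Let $c_a^*$ be the conjugate of the cost of arc $a$, and let $\phi_a=\nabla c_a^*$. Given traffic inputs $b$, the dual problem is to minimize

$$q(p)=\sum_{a\in\mathcal A}c_a^*((Bp)_a)-b^Tp,$$

that is, to solve $B^T\phi(Bp)=b$. We write $p^*$ for the solution and $t^*=Bp^*$. The curvature $\phi_a'$ acts as a conductance. Each result uses one of the following assumptions, with positive numbers $w_a$.

- (a) Each $\phi_a$ is continuously differentiable, $\phi_a(0)=0$, and $w_a\le\phi_a'\le(1+\theta)w_a$ on $R$.
- (b) A solution exists, $w_a=\phi_a'(t_a^*)$, and $|\phi_a'(s)-\phi_a'(s')|\le Lw_a^{3/2}|s-s'|$ for all $s,s'$ within distance $1/(2L\sqrt{w_a})$ of $t_a^*$.

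Under (a), $q$ is strongly convex, so $p^*$ exists and is unique. Assumption (b) is local. It holds for the communication costs of [4] if all optimal flows are positive, and for the turbulent flow costs of [4] if no optimal flow is zero.

Let $W=\mathrm{diag}(w)$. The energy norm is $\|t\|_w=\|W^{1/2}t\|_2$. Absolute values, products of vectors and inequalities are taken entry by entry, and $\mathrm{spr}$ denotes the spectral radius. Define

$$F=(B^TWB)^{-1}B^TW,\qquad Y=BF,\qquad \Pi=W^{1/2}YW^{-1/2}.$$

Row $i$ of $F$ is the unit electrical current from $i$ to $d$ for the conductances $w$. This current is acyclic, so it is a convex combination of simple paths. The matrix $\Pi$ is the orthogonal projection onto the range of $W^{1/2}B$. We set

$$K=|F||B|,\qquad \rho=\mathrm{spr}(K),\qquad \lambda=\mathrm{spr}(|Y|)=\big\|\,|\Pi|\,\big\|_2 .$$

For $j\ne i$, $K_{ij}$ is twice the current passing through $j$ on its way from $i$ to $d$, and $K_{ii}=1$. Since $|Y|\le|B||F|$ and $K_{ij}\le2$, we have

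$$1\le\lambda\le\rho\le2(n-1).\tag{1}$$

The next result is due to Gurel-Gurevich, Nachmias and Sachdeva. It improves the bound $O(\ln^2n)$ of Schild, Rao and Srivastava [14].

*Theorem 1:* There is an absolute constant $C_0$ such that $\lambda\le C_0\ln n$ for every network and all positive conductances.

*Proof:* See [15]. ■

## III. Asynchronous Newton methods

### A. Newton mappings

Let $t\in R^{\mathcal A}$ be any vector, not necessarily in the range of $B$, and let $\Phi=\mathrm{diag}(\phi_a'(t_a))$. We linearize each arc at its own value $t_a$ and define $P(t)$ by

$$B^T\big(\phi(t)+\Phi\,(BP(t)-t)\big)=b.\tag{2}$$

Linearization at stored arc values is customary in pipe network solvers [16]. The Newton mappings for prices and for tensions are

$$G(p)=P(Bp),\qquad T(t)=BP(t).$$

Thus $G(p)=p-\nabla^2q(p)^{-1}\nabla q(p)$ and $T(Bp)=BG(p)$.

Put $e=t-t^*$, $e^+=T(t)-t^*$ and

$$\zeta_a=\phi_a'(t_a)e_a-\big(\phi_a(t_a)-\phi_a(t_a^*)\big).$$

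Subtracting $B^T\phi(t^*)=b$ from (2) gives

$$P(t)-p^*=(B^T\Phi B)^{-1}B^T\zeta.\tag{3}$$

Equivalently, for any $\nu>0$,

$$P(t)-p^*=Fz,\qquad e^+=Yz,\qquad z=(\nu W)^{-1}\big(\zeta+(\nu W-\Phi)e^+\big).\tag{4}$$

Under (a), $\zeta_a/e_a$ is the difference between a tangent slope and a chord slope of $\phi_a$. Hence

$$|\zeta_a|\le\theta w_a|e_a|.\tag{5}$$

### B. Parallel asynchronous algorithms

We use the model of [7] and [4]. The iterate $x$ of a mapping $M$ is divided into $m$ blocks, one for each processor. Processor $l$ works at the times $k\in\mathcal T^l$ and sets

$$x_l(k+1)=M_l\big(x_1(\tau_1^l(k)),\dots,x_m(\tau_m^l(k))\big).$$

At other times $x_l$ is unchanged. The schedule always satisfies the following conditions.

- (c) Each $\mathcal T^l$ is infinite.
- (d) $0\le\tau_j^l(k)\le k$, and $\tau_j^l(k)\to\infty$ as $k\to\infty$.

The *price algorithm* takes $M=G$ and a partition of $\mathcal N-\{d\}$. It is the algorithm of [4, Theorem 4]. The *tension algorithm* takes $M=T$ and a partition of $\mathcal A$. It maintains $|\mathcal A|$ numbers instead of $n-1$, and prices are recovered as $P(t(k))$.

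We use the standard argument of nested boxes.

*Lemma 1:* Let $X^0\supset X^1\supset\cdots$ be Cartesian products over the blocks, with $M(X^j)\subset X^{j+1}$ and $x(0)\in X^0$. Then, for each $j$, $x(k)\in X^j$ for all large $k$.

*Proof:* All iterates lie in $X^0$. Suppose that they eventually lie in $X^j$. By (d), all data read eventually lie in $X^j$. By (c), every block then enters its factor of $X^{j+1}$ and stays there. See also [7, Section 6.2]. ■

Fix the network and $w$. We denote by $\theta_P$ and $\theta_T$ the tolerances of the two algorithms. Each is the supremum of the $\theta$ for which convergence holds for all costs satisfying (a), all traffic inputs, initial vectors, partitions and schedules. We denote by $\theta_m$ the corresponding supremum for the tension algorithm with at most $m$ blocks, when convergence is required on every network and for every $w$.

*Theorem 2:* Let (a) hold. If $\theta<2/(3\rho-1)$, the price algorithm converges to $p^*$ from every initial vector. If $\theta<2/(3\lambda-1)$, the tension algorithm converges to $t^*$ from every initial vector.

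*Proof:* Put $\nu=1+\theta/2$ and $\gamma=\theta/(2+\theta)$. By (4) and (5),

$$|z|\le2\gamma|e|+\gamma|e^+|.$$

For $x=p-p^*$ and $x^+=G(p)-p^*$, it follows that

$$|x^+|\le\gamma K\big(2|x|+|x^+|\big).$$

The first hypothesis means that $3\gamma\rho<1$. Choose $\rho'>\rho$ with $3\gamma\rho'<1$, and a vector $u>0$ with $Ku\le\rho'u$. In the norm $\max_i|x_i|/u_i$ we obtain

$$\|x^+\|\le\frac{2\gamma\rho'}{1-\gamma\rho'}\,\|x\|.$$

The factor is less than one, so Lemma 1 applies to the balls of this norm. For tensions we have $|e^+|\le\gamma|Y|(2|e|+|e^+|)$, and the same argument applies with $|Y|$ in place of $K$. ■

The next condition does not involve the network.

*Theorem 3:* Let (a) hold with $\theta<2/(1+\sqrt m)$. Then the tension algorithm with at most $m$ processors converges to $t^*$ from every initial vector.

*Proof:* Put $\hat e=W^{1/2}e$, $\hat e^+=W^{1/2}e^+$ and $\hat\zeta=W^{-1/2}\zeta$. By (3),

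$$\hat e^+=Z\hat\zeta,\qquad Z=W^{1/2}B(B^T\Phi B)^{-1}B^TW^{1/2}.$$

Since $\Phi\succeq W$, we have $0\preceq Z\preceq\Pi\preceq I$. Hence $\|Z-\frac12I\|_2\le\frac12$. By (5), each block $l$ satisfies

$$\|\hat e_l^+\|_2\le\tfrac12\|\hat\zeta_l\|_2+\tfrac12\|\hat\zeta\|_2\le\theta\,\frac{1+\sqrt m}{2}\,\max_j\|\hat e_j\|_2 .$$

The result follows from Lemma 1. ■

With $m=1$, this shows that the synchronous method converges globally for $\theta<1$.

### C. Initial approximation

We now drop (a) and ask how close to the solution the initial vector must be.

*Theorem 4:* Let (b) hold and let $\|t(0)-t^*\|_w\le2/(5L)$. Then the tension algorithm is well defined and converges to $t^*$, for every partition and every schedule. The error is at most $2^{-2^j}/L$ in the energy norm from the $j$-th stage of Lemma 1 onward, so the convergence is quadratic in these stages.

*Proof:* Put $v=LW^{1/2}|e|$ and $v^+=LW^{1/2}|e^+|$. Suppose that $v\le u$, where $\|u\|_2\le\frac12$. By (b),

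$$|\phi_a'(t_a)/w_a-1|\le v_a\le\tfrac12,\qquad Lw_a^{-1/2}|\zeta_a|\le\tfrac12v_a^2.$$

In particular, $T(t)$ is defined. Equation (4) with $\nu=1$ gives

$$v^+\le S_u\big(\tfrac12u+v^+\big),\qquad S_u=|\Pi|\,\mathrm{diag}(u).$$

The columns of $\Pi$ have Euclidean norm at most one. Therefore the Frobenius norm of $S_u$ is at most $\|u\|_2$. Iterating the last inequality, we get

$$v^+\le\Psi(u):=\tfrac12\sum_{i\ge1}S_u^{\,i}u,\qquad \|\Psi(u)\|_2\le\frac{\|u\|_2^2}{2(1-\|u\|_2)}\le\|u\|_2^2.\tag{6}$$

The mapping $\Psi$ is continuous and isotone on $\{u\ge0,\ \|u\|_2\le\frac12\}$.

Next we enclose $t(0)$ in an invariant box. Let $y^0=LW^{1/2}|t(0)-t^*|$ and $y^{i+1}=\max\{y^0,\Psi(y^i)\}$. This sequence is nondecreasing. By induction and (6),

$$\|y^{i+1}\|_2^2\le\tfrac4{25}+\tfrac1{16}<\tfrac14.$$

Its limit $u^0$ satisfies $y^0\le u^0$, $\Psi(u^0)\le u^0$ and $\|u^0\|_2\le\frac12$.

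The sequence $u^{j+1}=\Psi(u^j)$ is then nonincreasing, and $\|u^j\|_2\le2^{-2^j}$. We conclude by applying Lemma 1 to the boxes $X^j=\{t:LW^{1/2}|t-t^*|\le u^j\}$. ■

*Remark 1:* The constant $2/5$ cannot be raised to $2/3$, even for the synchronous method [5]. On one arc, take $b=0$ and $\phi'(t)=\max\{1-L|t|,1/3\}$. Newton's method then alternates between $\pm2/(3L)$.

For prices, the guaranteed radius decreases with $n$.

*Theorem 5:* Let (b) hold with all $w_a=1$. The price algorithm converges if $\|p(0)-p^*\|_\infty<1/(2Ln)$. In particular, it converges if $\|B(p(0)-p^*)\|_2\le1/(2Ln^{3/2})$.

*Proof:* Let $r=\|p-p^*\|_\infty<1/(2Ln)$. Then $|e_a|\le2r$, and (b) gives $|\zeta_a|/\phi_a'(t_a)\le2Lr^2/(1-2Lr)$.

Each row of $(B^T\Phi B)^{-1}B^T\Phi$ is a unit current for the conductances $\Phi$. Its $\ell_1$ norm is therefore at most $n-1$. By (3),

$$\|G(p)-p^*\|_\infty\le\frac{2L(n-1)r}{1-2Lr}\,r.$$

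The factor is less than one and is increasing in $r$, so Lemma 1 applies. The last assertion follows from $\|x\|_\infty\le\sqrt{n-1}\,\|Bx\|_2$. ■

## IV. Extremal networks

We now show that the bounds of Section III are sharp. In all constructions, $b=0$ and $p^*=0$, the functions $\phi_a$ are infinitely differentiable, and the delays are bounded. Each run starts from a single price vector $p(0)$ or from its tensions $Bp(0)$.

### A. A ring with two processors

*Theorem 6:* There is an absolute constant $C$ with the following property. For every large multiple $n$ of $6$, the ring with $n$ nodes carries costs with

$$\phi_a(0)=0,\qquad\phi_a'(0)=1,\qquad|\phi_a'-1|\le C/n,\qquad|\phi_a''|\le C/n,$$

for which the price algorithm has an orbit of period four. This orbit uses two processors and no delays. It starts from a vector with $\|p(0)\|_\infty=3$ and $\|Bp(0)\|_2=\sqrt{84/n}$.

*Proof:* Let $n=6N$ with $N\ge24$. Number the nodes modulo $n$, with $d=0$. Arc $a$ joins $a-1$ and $a$, and is directed from its even end to its odd end. With $\epsilon_a=(-1)^a$, we have $(Bp)_a=\epsilon_a(p_a-p_{a-1})$. The vector $\epsilon$ is a circulation, i.e., $B^T\epsilon=0$.

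Consider the closed polygon

$$(0,0),\ (0,1),\ (3,2),\ (3,-1),\ (1,-2),\ (0,-1),\ (0,0).$$

Divide each side into $N$ equal parts, and let $(x_i,y_i)$ be the successive points, starting at the origin. Thus each arc belongs to one of the six sides.

Let $\hat x$ equal $x$ on even nodes and zero on odd nodes. Let $\hat y$ equal $y$ on odd nodes and zero on even nodes. Then $\alpha_a=(B\hat x)_a$ is the value of $x$ at the even end of $a$. Likewise, $\beta_a=(B\hat y)_a$ is the value of $-y$ at the odd end.

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Define

$$\phi_a(t)=t-\epsilon_ah_a(t)/N,$$

where $h_a$ is given in the following table.

| Side | Displacement | Known bounds | $h_a(t)$ | $h_a(\alpha_a)$ | $h_a(\beta_a)$ |
|---|---|---|---|---|---|
| 1, 6 | $(0,1)$ | | $0$ | $0$ | $0$ |
| 2 | $(3,1)$ | $\alpha_a\ge0,\ \beta_a\le-1$ | $3\chi(-t)$ | $0$ | $3$ |
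| 3 | $(0,-3)$ | $\alpha_a=3,\ \beta_a\le1$ | $-4\chi(t-1)$ | $-4$ | $0$ |
| 4 | $(-2,-1)$ | $\alpha_a\ge1,\ \beta_a\ge1$ | $-2\chi(t)$ | $-2$ | $-2$ |
| 5 | $(-1,1)$ | $\alpha_a\ge0,\ \beta_a\ge\alpha_a+1-1/N$ | $-\chi(t-\alpha_a)$ | $0$ | $-1$ |

The stated bounds on $\phi_a'$ and $\phi_a''$ are immediate. Moreover, $h_a$ vanishes on $[-\frac14,\frac14]$, and $h_a'$ vanishes at $\alpha_a$ and $\beta_a$. At all these tensions, $\phi_a'=1$ and $\zeta_a=\epsilon_ah_a/N$.

The displacement of each side equals $(h_a(\beta_a),\,1+h_a(\alpha_a))$. Hence $\zeta=Bx$ at the point $\hat y$, and $\zeta=By-\epsilon/N$ at the point $\hat x$. The tensions of $x$ and $y$ have modulus at most $3/N\le1/8$, so $\zeta=0$ at these two points. By (3),

$$G(x)=0,\qquad G(\hat x)=y,\qquad G(y)=0,\qquad G(\hat y)=x.$$

Give the even nodes to one processor and the odd nodes to the other. Start from $x$, and let the following processors work in turn on current data: the odd one, both, the even one, both. The iterates are

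$$x\to\hat x\to y\to\hat y\to x.$$

Finally, $\|x\|_\infty=3$ and $\|Bx\|_2^2=(9+4+1)/N=84/n$. ■

*Remark 2:* These costs satisfy (b) with $L=C/n$. The orbit thus starts at distance $O(1/(Ln))$ in the maximum norm and $O(1/(Ln^{3/2}))$ in the energy norm. Both radii in Theorem 5 have the right order.

The costs also satisfy (a) with $\theta=O(1/n)$. On a ring with equal conductances, $\Pi=I-\epsilon\epsilon^T/n$, so $\lambda<2$. By Theorem 2, the tension algorithm converges on this same problem from every initial vector when $n$ is large.

### B. Tolerance of a given network

The following lemma allows us to prescribe chord slopes and tangent slopes separately.

*Lemma 2:* Let $\mu,\nu\in(1,1+\theta)$, and let $S\subset R$ have finitely many points in each bounded interval. There is a smooth function $\varphi$ with $1<\varphi'<1+\theta$ such that $\varphi(t)=\mu s+\nu(t-s)$ near each $s\in S\cup\{0\}$.

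*Proof:* Between two consecutive points of $S\cup\{0\}$, set $\varphi'=\nu+(\mu-\nu)\chi/\bar\chi$. Here $\chi$ is smooth, takes values in $[0,1]$ and vanishes near both points, and $\bar\chi$ is its mean. Then $\varphi'$ has mean $\mu$. It takes values in $(1,1+\theta)$ if $\bar\chi$ is close enough to one. Beyond the extreme points, if there are any, set $\varphi'=\nu$. Finally, set $\varphi(0)=0$. ■

Let $\phi_a=w_a\varphi_a$, where $\varphi_a$ is given by Lemma 2 with data $\mu_a$, $S_a$ and a common $\nu$. By (3),

$$P(t)=F\,\mathrm{diag}(1-\mu_a/\nu)\,t\quad\text{whenever }t_a\in S_a\cup\{0\}\text{ for all }a.\tag{7}$$

If $\theta>1$, we can take $\mu_a=2\nu$ and $S_a=\{\pm(Bp)_a\}$ for any $p\neq0$. Then $G(\pm p)=\mp p$. The synchronous tolerance is therefore exactly $1$ on every network, and all the asynchronous tolerances are at most $1$.

The next lemma adapts to Newton's method the divergence argument of Chazan and Miranker [6] for linear iterations (see also [7, Section 6.3]).

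*Lemma 3:* Let the arcs be partitioned into blocks, and let $(\epsilon_{lj})$ be a symmetric matrix of signs. Let $\tilde\Pi$ be obtained by multiplying each block $(l,j)$ of $\Pi$ by $\epsilon_{lj}$. Suppose that the spectrum of $\tilde\Pi$ lies in $(-\Lambda,\Lambda]$ and contains $\Lambda>1$. If $\theta>1/\Lambda$, there are costs satisfying (a) for which the tension algorithm has an unbounded orbit with this partition. The orbit starts in the range of $B$, and its delays are at most two.

*Proof:* The matrix $\tilde Y=W^{-1/2}\tilde\Pi W^{1/2}$ is self-adjoint for the energy inner product. Take an eigenvector $x$ for $\Lambda$ whose support $J$ is minimal, and let $E$ be the coordinate projection onto $J$.

An eigenvector of $E\tilde YE$ for $\Lambda$ maximizes the Rayleigh quotient of $\tilde Y$, so it is also an eigenvector of $\tilde Y$. By the minimality of $J$, the eigenvalue $\Lambda$ of $E\tilde YE$ is simple. All its other eigenvalues have smaller modulus.

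We may change the sign of $x$ on some blocks, changing the $\epsilon_{lj}$ accordingly, so that $Yx\ne0$. Otherwise $Y$ would annihilate each block of $x$, and we would have $\tilde Yx=0$.

Fix $\vartheta$ with $1/\Lambda<\vartheta<\min\{1,\theta\}$, and put $A=-\vartheta YE$. Then $\|A\|_w<1$. Define

$$h^0=Yx,\qquad h^{s+1}=\vartheta\tilde YEh^s,\qquad t(0)=2(I-A)^{-1}h^0,\qquad y=t(0)-h^0.$$

The vector $t(0)$ lies in the range of $B$, and $At(0)=y-h^0$. Set

$$t(2s)=A^sy+h^s,\qquad t(2s+1)=A^sy-h^s.$$

This is an asynchronous orbit of the linear mapping $A$. The first step is synchronous. To obtain its block of $A^{s+1}y\pm h^{s+1}$, processor $l$ reads block $j$ from $A^sy\mp\epsilon_{lj}h^s$. The delays are at most two.

The energy inner product of $h^0$ and $x$ is $\|Yx\|_w^2>0$. Hence $(\vartheta\Lambda)^{-s}Eh^s$ tends to a positive multiple of $x$. Since $A^sy\to0$, we get $|t_a(k)|\to\infty$ for every $a\in J$.

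Choose $1<\nu<\mu<1+\theta$ with $\mu/\nu=1+\vartheta$. For $a\in J$, apply Lemma 2 with $S_a=\{t_a(k):k\ge0\}$. For $a\notin J$, take $\phi_a(t)=\nu w_at$. As in (7), $T$ agrees with $A$ on every vector that is read. The sequence is therefore an orbit of the tension algorithm. ■

*Theorem 7:* For every network and all positive conductances,

$$\frac2{3\lambda-1}\le\theta_T\le\frac1\lambda,\qquad\frac2{3\rho-1}\le\theta_P\le\frac{17\,\delta(\delta+1)}{\rho}.$$

*Proof:* The lower bounds are Theorem 2.

For the upper bound on $\theta_T$, we may assume $\lambda>1$. Take one block for each arc, with signs such that $\tilde\Pi=|\Pi|$. This matrix is nonnegative and has a positive diagonal, so $-\lambda$ is not an eigenvalue. Lemma 3 applies with $\Lambda=\lambda$.

For the upper bound on $\theta_P$, put $\theta=17\delta(\delta+1)/\rho$. We may assume $\theta<1$. Then $\gamma=\theta/(2+\theta)>\theta/3$. We use one processor for each node other than $d$ and proceed in three steps.

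*Choice of chord slopes.* Let the $\sigma_a$ be independent and uniform on $(-1,1)$, and put $A=\gamma F\,\mathrm{diag}(\sigma)B$. If $K_{ij}=0$, then $A_{ij}=0$. Otherwise $A_{ij}$ is a linear form in $\sigma$ with a coefficient of modulus at least $\gamma K_{ij}/\delta$. For every real $y$ we have $\frac12\int_{-1}^1\ln|s+y|\,ds\ge-1$. Conditioning on the other variables therefore gives

$$\mathbb E\ln|A_{ij}|\ge\ln(\gamma K_{ij}/\delta)-1.$$

By Kingman's theorem [17], the logarithm of the spectral radius of a nonnegative matrix is a convex function of the logarithms of its nonzero entries. It is also nondecreasing in these entries. By Jensen's inequality, some choice of $\sigma$ satisfies

$$\mathrm{spr}(|A|)\ge\exp(-1)\,\gamma\rho/\delta>2(\delta+1).$$

Fix this choice, and put $g=\mathrm{spr}(|A|)/(2\delta+2)>1$.

*A growing sequence.* Let $u\ge0$ be a Perron vector of $|A|$, with support $J$. Color the nodes with $\delta+1$ colors so that adjacent nodes have different colors. We construct vectors $\xi^s$ supported on $J$, with $\xi^0=u$ and $|\xi^s|\ge g^su$.

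Given $\xi^s$ and $i\in J$, divide $J$ into at most $2(\delta+1)$ classes according to the color of $j$ and the sign of $A_{ij}\xi_j^s$. One class $J_i^s$ carries at least the fraction $1/(2\delta+2)$ of $\sum_j|A_{ij}\xi_j^s|$. Put

$$\xi_i^{s+1}=\sum_{j\in J_i^s}A_{ij}\xi_j^s.$$

Then $|\xi_i^{s+1}|\ge g^{s+1}u_i$.

*Costs and schedule.* Apply Lemma 2 on each arc, with

$$\nu=1+\theta/2,\qquad\mu_a=\nu(1-\gamma\sigma_a),\qquad S_a=\{\pm\xi_j^s:j\in J,\ s\ge0\}.$$

Consider the vector equal to $\xi^s$ on $J_i^s$ and to zero elsewhere. No two nodes of $J_i^s$ are adjacent, so its tensions lie in $S_a\cup\{0\}$. By (7), component $i$ of $G$ at this vector is $\xi_i^{s+1}$.

Start from $p(0)=\xi^0$ and iterate synchronously. The iterates tend to zero because $\theta<1$. They reach zero after finitely many steps because each $\phi_a$ is linear near zero.

From then on, alternate two steps. In the first, processor $i\in J$ reads $\xi^s$ on $J_i^s$ and the latest zero vector elsewhere, while the other processors read that zero vector. This produces $\xi^{s+1}$. In the second, all processors read that zero vector and reproduce it. The delays are bounded and the orbit is unbounded. ■

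*Corollary 1:* Over networks with at most $n$ nodes, the infimum of $\theta_P$ is $\Theta(1/n)$ and the infimum of $\theta_T$ is $\Theta(1/\ln n)$.

*Proof:* The lower bounds follow from Theorem 2, (1) and Theorem 1. The upper bound for prices is Theorem 6. For tensions, it suffices by Theorem 7 to find networks with $\lambda$ of order $\ln n$. We use the diamond graphs, whose cycle spaces are described in [18].

Start from one arc. Replace every arc by two parallel directed paths of length two, and do this $j$ times in all. The resulting graph has $4^j$ arcs and $2+2(4^j-1)/3$ nodes. We give it unit conductances. An arc is a word of $j$ letters, and its $s$-th letter records a branch $\sigma_s=\pm1$ and a position in that branch.

For each word of length $s-1$, with $1\le s\le j$, consider the vector equal to $\sigma_s$ on the arcs beginning with that word and to zero elsewhere. These $(4^j-1)/3$ vectors are orthogonal circulations. By counting dimensions, they span the range of $I-\Pi$.

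If two arcs $a,a'$ first differ at letter $h$, it follows that

$$|\Pi_{aa'}|=\Big|\sum_{s\le h}4^{s-1-j}\sigma_s(a)\sigma_s(a')\Big|\ge\tfrac23\,4^{h-1-j}.$$

For given $a$ and $h$, there are $3\cdot4^{j-h}$ such arcs $a'$. Every row sum of $|\Pi|$ is thus at least $j/2$, and $\lambda\ge j/2$. ■

### C. A fixed number of processors

One might expect the graph structure to allow a better constant than that of Theorem 3, whose proof uses only $0\preceq Z\preceq I$. It does not, because networks can imitate the projections for which that proof is tight.

*Lemma 4:* Let $Q$ be an orthogonal projection matrix of order $m\ge2$, with $|Q_{lj}|<Q_{ll}$ for $j\ne l$. There are networks with unit conductances, partitions $\mathcal A_1,\dots,\mathcal A_m$ of their arcs, and unit vectors $g_l$ supported on $\mathcal A_l$, such that the matrix $(g_l^T\Pi g_j)$ is arbitrarily close to $Q$.

*Proof:* By perturbing a basis of its range, we may assume that $Q$ is rational. Its columns $v_1,\dots,v_m$ are nonzero, and no two are equal up to sign.

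Let $\Omega_R$ be the set of sums of at most $R$ vectors taken from $\pm v_1,\dots,\pm v_m$. Put

$$\mathcal A_l=\{(x+v_l,\,x):x\in\Omega_R\}.$$

The nodes are the ends of these arcs, and $d=0$. The graph is connected and has no loops or multiple arcs. Let $g_l$ be the indicator of $\mathcal A_l$ divided by $|\Omega_R|^{1/2}$. The mapping $U\xi=\sum_l\xi_lg_l$ is an isometry. We show that $U^T\Pi U\to Q$ along a sequence of values of $R$.

Let $\xi$ be in the range of $Q$. The prices $p_x=\xi^Tx$ have tension $\xi^Tv_l=\xi_l$ on $\mathcal A_l$. Hence $\Pi U\xi=U\xi$.

Now fix an integer basis of the kernel of $Q$, and let $s$ bound the $\ell_1$ norms of its vectors. For a basis vector $\eta$, we have $\sum_l\eta_lv_l=0$. So there is a closed walk from the origin that has $|\eta_l|$ steps equal to $-\mathrm{sign}(\eta_l)v_l$ for each $l$.

The translates of this walk by the points of $\Omega_{R-s}$ lie in the network. Their sum is a circulation $f$, so $\Pi f=0$. On the arc $(x+v_l,x)$, the value of $f$ lies between $0$ and $\eta_l$. It equals $\eta_l$ if $x\in\Omega_{R-2s}$. Therefore

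$$\|\Pi U\eta\|_2^2\le\big\|U\eta-|\Omega_R|^{-1/2}f\big\|_2^2\le\|\eta\|_2^2\Big(1-\frac{|\Omega_{R-2s}|}{|\Omega_R|}\Big).$$

Since $|\Omega_R|\le(2R+1)^m$ grows only polynomially, the last factor tends to zero along a sequence of values of $R$. ■

We apply this lemma to projections whose off-diagonal entries have constant modulus. These are the classical extremal examples for projection constants [19].

*Theorem 8:* For every $m$, we have $\theta_m\ge2/(1+\sqrt m)$. Equality holds when $m$ is a power of four, and $\sqrt m\,\theta_m\to2$ as $m\to\infty$.

*Proof:* The lower bound is Theorem 3, and the case $m=1$ was settled after (7). For the upper bounds, we take $Q=(I+V)/2$, where $V$ is a symmetric orthogonal matrix of order $m'$ chosen in one of two ways.

- If $m'=4^j$ with $j\ge1$, let $V$ be the $j$-th Kronecker power of the $4\times4$ matrix $I-\frac12\mathbf 1\mathbf 1^T$. Its entries are $\pm1/\sqrt{m'}$ and its diagonal is positive. Every row sum of $|Q|$ is $\Lambda_0=(1+\sqrt{m'})/2$.
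- If $m'=r+1$, where $r\equiv1\pmod4$ is prime, let $\sqrt r\,V$ be Paley's symmetric conference matrix [20]. It has zero diagonal and entries $\pm1$ elsewhere. Every row sum of $|Q|$ is $\Lambda_0=(1+\sqrt r)/2$.

In both cases Lemma 4 applies. Put $\epsilon_{lj}=\mathrm{sign}(Q_{lj})$, and form $\tilde\Pi$ as in Lemma 3. The Rayleigh quotient of $\tilde\Pi$ at $\sum_lg_l$ is arbitrarily close to $\Lambda_0$. Its largest eigenvalue $\Lambda$ can thus be made larger than any given number below $\Lambda_0$.

It remains to bound the negative eigenvalues. Since $\epsilon_{ll}=1$, the matrix $2\tilde\Pi-I$ is obtained from the orthogonal matrix $2\Pi-I$ by changing the signs of blocks. Each block of $(2\tilde\Pi-I)x$ therefore has norm at most $\|x\|_2$. Hence all eigenvalues of $\tilde\Pi$ are at least $(1-\sqrt{m'})/2$, which exceeds $-\Lambda_0$.

Lemma 3 now gives $\theta_{m'}\le1/\Lambda_0$. The first choice of $V$ proves the equality for powers of four. For general $m$, the prime number theorem for arithmetic progressions gives primes $r\equiv1\pmod4$ with $r<m$ and $r/m\to1$. Then $\theta_m\le\theta_{r+1}\le2/(1+\sqrt r)$, which proves the limit. ■

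## V. Conclusions

The asynchronous Newton method on prices can lose almost all of its domain of convergence as the network grows, even with two processors and no delays. Exchanging tensions leaves the synchronous method unchanged and, under the local condition (b), restores a ball of radius $2/(5L)$. Under the global condition (a), it raises the worst tolerance from order $1/n$ to order $1/\ln n$. With $m$ processors, it gives the tolerance $2/(1+\sqrt m)$ on every network, and this value is exact when $m$ is a power of four.

Our counterexamples use specially constructed smooth costs, and we do not claim that they occur for the test costs of [4]. Three questions remain open. The first is whether the degree factor in Theorem 7 can be removed. The second is the exact order of the tolerance when both $n$ and $m$ are prescribed. The third is whether these results extend to the inexact steps of the multisplitting methods of [4].

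## References

[1] R. T. Rockafellar, *Network Flows and Monotropic Optimization*. Wiley, 1984.

[2] D. P. Bertsekas and D. El Baz, "Distributed asynchronous relaxation methods for convex network flow problems," *SIAM J. Control Optim.*, 25, pp. 74–85, 1987.

[3] D. El Baz, "Asynchronous gradient algorithms for a class of convex separable network flow problems," *Comput. Optim. Appl.*, 5, pp. 187–205, 1996.

[4] D. El Baz and M. Elkihel, "Parallel asynchronous modified Newton methods for network flows," in *IEEE International Parallel and Distributed Processing Symposium Workshops*, 2015.

[5] J. F. Traub and H. Woźniakowski, "Convergence and complexity of Newton iteration for operator equations," *J. ACM*, 26, pp. 250–258, 1979.

[6] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, 2, pp. 199–222, 1969.

[7] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

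[8] M. N. El Tarazi, "Some convergence results for asynchronous algorithms," *Numer. Math.*, 39, pp. 325–340, 1982.

[9] Z.-Z. Bai, D.-R. Wang, and D. J. Evans, "Models of asynchronous parallel nonlinear multisplitting relaxed iterations," *J. Comput. Math.*, 13, pp. 369–386, 1995.

[10] F. Chaouqui, E. Chow, and D. B. Szyld, "Asynchronous domain decomposition methods for nonlinear PDEs," *Electron. Trans. Numer. Anal.*, 58, pp. 22–42, 2023.

[11] A. Bojańczyk, "Optimal asynchronous Newton method for the solution of nonlinear equations," *J. ACM*, 31, pp. 792–803, 1984.

[12] F. Mansoori and E. Wei, "A fast distributed asynchronous Newton-based optimization algorithm," arXiv:1901.01872, 2019.

[13] E. Pond, Y. Zhao, and M. Hale, "A distributed asynchronous generalized momentum algorithm without delay bounds," arXiv:2508.08218, 2025.

[14] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2018; arXiv:1708.01632.

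[15] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, "A tight bound on localization of electrical flows," preprint, 2026.

[16] E. Todini and S. Pilati, "A gradient algorithm for the analysis of pipe networks," in *Computer Applications in Water Supply*, vol. 1, 1988.

[17] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, 12, pp. 283–284, 1961.

[18] S. J. Dilworth, D. Kutzarova, and M. I. Ostrovskii, "Lipschitz-free spaces on finite metric spaces," *Canad. J. Math.*, 72, pp. 774–804, 2020.

[19] H. König, D. R. Lewis, and P.-K. Lin, "Finite dimensional projection constants," *Studia Math.*, 75, pp. 341–358, 1983.

[20] R. E. A. C. Paley, "On orthogonal matrices," *J. Math. and Phys.*, 12, pp. 311–320, 1933.
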